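# SMALL-SPACE APPROXIMATION SCHEMES FOR LINEAR RESOURCE SHARING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much working memory is needed to solve the block-angular resource sharing problem of Grigoriadis and Khachiyan to a fixed relative accuracy. We treat simplex blocks with explicit nonnegative linear coupling functions. For $K$ blocks and a read-only input of length $n$, deterministic space $O(\ln 2K\,\ln^2 n\,\ln\ln n)$ suffices. In particular, packing linear programs of any width can be approximated in space $O(\ln^2 n\ln\ln n)$, whereas the known parallel algorithms give $O(\ln^3 n)$. For transportation networks with polynomially bounded integer data, and without gains or arc capacities, a nearly maximum shipment can be found in space $O(\ln n\ln\ln n)$. So can a $(1-\varepsilon)$-approximate maximum bipartite matching and a $(2+\varepsilon)$-approximate vertex cover of any graph, for fixed $\varepsilon$. The running times are only shown to be quasi-polynomial.

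## 1. Introduction.

Price-directive methods solve a structured program by repeatedly revising a price for each shared resource. Grigoriadis and Khachiyan [11] bounded the number of these coordination steps for block-angular programs, and much later work has refined the count. Here we ask how much *memory* coordination requires. A coordinator who cannot store the prices must recompute them, and the obvious way of doing so keeps one pointer into the data for every step. We show that one pointer can serve many steps, each of which then costs only $O(\ln\ln n)$ bits.

**1.1. The problem.** We study the explicit linear case of the problem of [11]:

$$(\mathcal P):\qquad \lambda^*=\min\Big\{\lambda \;\Big|\; \sum_{k=1}^K A^kx^k\le\lambda\mathbf 1,\quad x^k\ge0,\quad \mathbf 1^Tx^k=1,\quad k=1,\dots,K\Big\}.$$

The $A^k$ are nonnegative rational matrices with $M$ rows, $\mathbf 1$ is a vector of ones, and $\lambda^*>0$. An *$\varepsilon$-approximate solution* is a feasible point with $\lambda\le(1+\varepsilon)\lambda^*$. For $K=1$ the problem is equivalent to the general *packing program*

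$$1/\lambda^*=\max\{\mathbf 1^Tx \mid Ax\le\mathbf 1,\ x\ge0\}. \tag{1.1}$$

We also consider the transportation networks of [11, Section 9.2], without gains or arc capacities. Source $m$ has a positive integer supply $c_m$. Sink $k$ has a positive integer demand $b_k$ and is joined to between $1$ and $d$ sources. The variables $x_{km}\ge0$ are indexed by the arcs. The *maximum shipment* and *supply sharing* problems are

$$\max\Big\{\sum x_{km}\;\Big|\;\sum_k x_{km}\le c_m,\ \ \sum_m x_{km}\le b_k\Big\}, \tag{1.2}$$

$$\min\Big\{\lambda\;\Big|\;\sum_k x_{km}\le\lambda c_m,\ \ \sum_m x_{km}=b_k\Big\}. \tag{1.3}$$

*Space* is the number of work bits of a Turing machine with read-only input and write-only output. The number $n$ bounds the input length, and in (1.2)–(1.3) it also bounds the supplies and demands. We use two standard facts. Iterated sums, products and quotients of integers can be computed in logarithmic space [12]. A chain of maps with polynomially long outputs can be evaluated, by recomputation, in the sum of their space bounds, each counted as at least $\ln n$.

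The accuracy $\varepsilon$ is fixed throughout, and the constants in space bounds depend on it. We may assume that $1/\varepsilon$ is a large integer and that $n$ is large in terms of $\varepsilon$. It suffices to attain accuracy $O(\varepsilon)$ with an absolute constant.

**1.2. Recomputing the prices.** Suppose that a method takes $T$ steps, each made of matrix-vector products and coordinatewise operations. A price at step $t$ can be recovered by visiting the adjacent rows or columns and recursively recovering their values at step $t-1$. Each level of the recursion remembers where it came from, so the space is $O(T\ln n)$.

The parallel algorithm for matrix games at the end of [11] is an early method with a polylogarithmic $T$. Luby and Nisan [14] obtained $T=O(\ln^2n)$ for all packing programs. Later algorithms [2], [15] improved the dependence on $\varepsilon$ and kept this bound for fixed $\varepsilon$; see [9] for recent work on counting matrix-vector products. The resulting space bound is $O(\ln^3n)$. Young's algorithm for mixed packing and covering [20] gives space $O(\ln^4n)$ for $(\mathcal P)$. For matching [1] and for maximum subgraph density [4], $O(\ln n)$ steps suffice, which gives space $O(\ln^2n)$. We know of no smaller space bounds for these problems in general.

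Among the results aimed directly at small space, Datta, Kulkarni and Mukherjee [8] gave logarithmic-space matching schemes for bounded-degree and planar graphs. Biswas, Raman and Saurabh [5] approximated vertex cover within a logarithmic factor in space $O(\ln^2n)$. In other models, Ghaffari and Uitto [10] compressed several rounds of a local algorithm by sampling neighbors. Kapralov, Mitrović, Norouzi-Fard and Tardos [13] estimated the matching number from random edges with $O(\ln^2n)$ bits. Their recursive tests, which discard most edges early, are the closest precursor of our procedure.

**1.3. Results.** For fixed $\varepsilon$, we compute an $\varepsilon$-approximate solution of $(\mathcal P)$ deterministically in space

$$O(\ln 2K\,\ln^2n\,\ln\ln n), \tag{1.4}$$

with no assumption on the magnitudes of the entries. For the maximum shipment problem and its dual we obtain

$$O(\ln n\,\ln\ln n), \tag{1.5}$$

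and for supply sharing

$$O(\ln 2d\,\ln n\,\ln\ln n). \tag{1.6}$$

The bound (1.5) extends to $(1-\varepsilon)$-approximate bipartite matching, $(2+\varepsilon)$-approximate vertex cover, and $(1+\varepsilon)$-approximation of the maximum subgraph density.

The method rests on a symmetry. The same number $p_mA_{mj}x_j$ measures the importance of column $j$ to the load of row $m$, and of row $m$ to the cost of column $j$. We represent this number by a proportional quantity of live *tokens*. One register holds the name of a token. To estimate a load or a cost, the register travels through a hash bucket containing only polylogarithmically many live tokens. To find its way back, it needs only the rank of its starting token among them.

Several ingredients are borrowed. A recursion that works in place on one register is central to Reingold's connectivity algorithm [17]. Skipping to the next member of a subset is known as cycle walking [6], and counting by hashing goes back to Stockmeyer [19]. Our hash functions follow Celis, Reingold, Segev and Wieder [7], and we reuse random bits as Saks and Zhou [18] do. The price updates are variants of those in [1] and [2]. What we add is the token representation, which lets these updates be evaluated in place.

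Section 2 defines the updates to be simulated, and Section 3 supplies the hash functions. Sections 4 and 5 state and analyze the simulation, Algorithm $\mathcal S$. Section 6 proves (1.5) and (1.6). Section 7 prepares a descent procedure that tolerates averaging and rounding, and Section 8 uses it to prove (1.4). Section 9 gives the graph applications.

## 2. Price processes.

We write $a=b\pm c$ for $|a-b|\le c$, and $[x]_a^b$ for the point of $[a,b]$ nearest to $x$.

Consider a bipartite graph without isolated vertices and with positive edge weights $A_{vw}=A_{wv}$. For a vector $u$ of logarithmic prices on the vertices, put

$$z_v(u)=\ln\sum_{w}A_{vw}e^{u_w},$$

where the sum is over the neighbors of $v$. A *price process* consists of such a graph, an initial vector $u^0$, and update rules $F_v^t$ for $0\le t<T$. Its *orbit* is given by

$$u_v^{t+1}=F_v^t\big(u_v^t,z_v(u^t)\big). \tag{2.1}$$

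The process has *size* $N$ if it has at most $e^N$ vertices, with names of $O(N)$ bits, if $T$, $|u_v^0|$ and $|\ln A_{vw}|$ are at most $N$, and if every rule satisfies

$$|F(a,z)-a|\le1,\qquad |F(a,z)-F(a',z')|\le|a-a'|+N|z-z'|. \tag{2.2}$$

It is *nonexpansive* if, in addition,

$$|F(a,z)-F(a',z')|\le\max\{|a-a'|,\,|z-z'|\}. \tag{2.3}$$

An *approximate orbit* starts at $u^0$ and satisfies each equation (2.1) up to an additive error of $N^{-3}$. We always take $N$ to be a sufficiently large integer.

We assume a deterministic *data subroutine* that tests adjacency and evaluates $\ln A_{vw}$, $u_v^0$ and the rules to accuracy $N^{-O(1)}$. Only one call to it is active at any time, so its space is to be added once to the bounds of Sections 4 and 5.

## 3. Fair hash functions.

Let $h=(h^0,\dots,h^\ell)$, where $h^i:\{0,1\}^\ell\to\{0,1\}^i$. Given $s$ and $\nu$, we call $h$ *fair* to a set $X\subseteq\{0,1\}^\ell$ if, for every $i$ with $|X|\le8s2^i$, every fiber of $h^i$ contains $2^{-i}|X|\pm\nu s$ elements of $X$. The following lemma adapts the construction of [7] to this two-sided requirement.

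**Lemma 1.** Let $\ell$ be large and $\ell^{-O(1)}\le\nu<1$. For some $s=\ell^{O(1)}$ there is a random $h$ that is fair to any fixed set with probability at least $1-2^{-\ell}$. It is specified by $O(\ell\ln\ell)$ random bits and can be evaluated in that much space.

*Proof.* Put $\nu'=\nu/(8\ell)$. Let $q$ be the least integer with $2^{q/4}\ge8\ell/\nu'^2$, and let $8s=2^q$. Then $4\le q=O(\ln\ell)$.

Fix $i$. Starting from $r_0=i+q$, put $b_p=\min\{\lfloor r_p/4\rfloor,\,r_p-q\}$ and $r_{p+1}=r_p-b_p$, until the value $q$ is reached. This takes $O(\ln\ell)$ stages. Let $h^i$ be the concatenation of functions $g_p:\{0,1\}^\ell\to\{0,1\}^{b_p}$.

The table of $g_p$ is read from a random string of length $\ell2^\ell$ in which every nonempty parity has bias at most $2^{-46\ell}$. By [3], such a string has a seed of $O(\ell)$ bits, from which any bit can be computed in space $O(\ell)$. The strings for different $p$ are independent, and the same strings serve for all $i$.

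Fix a set $X'$ with $|X'|\le2^{r_p+1}$ and a value $y$, and put

$$Y=|X'\cap g_p^{-1}(y)|-2^{-b_p}|X'|,\qquad k=\lceil16\ell/r_p\rceil\le4\ell.$$

For a uniformly random table, Hoeffding's inequality gives $E[Y^{2k}]\le2\,k!\,(|X'|/2)^k\le(k|X'|)^k$. The absolute values of the Fourier coefficients of $Y$ sum to at most $|X'|$. For $Y^{2k}$ the sum is therefore at most $|X'|^{2k}\le2^{46\ell}$. Hence our table gives $E[Y^{2k}]\le2(k2^{r_p+1})^k$. Since $r_{p+1}\ge3r_p/4$,

$$\Pr\{|Y|>\nu'2^{r_{p+1}}\}\le2\big(2k\nu'^{-2}2^{-r_p/2}\big)^k\le2\cdot2^{-r_pk/4}\le2^{1-4\ell}. \tag{3.1}$$

Now let $|X|\le8s2^i=2^{r_0}$. We claim that each fiber of $(g_0,\dots,g_{p-1})$ contains $2^{r_p-r_0}|X|\pm p\nu'2^{r_p}$ elements of $X$. If this holds for $p$, then these intersections have size at most $2^{r_p+1}$. They are independent of $g_p$, so (3.1) gives the claim for $p+1$, outside the exceptional events. At the last stage the error is at most $\ell\nu'2^q=\nu s$. Over all $i$, stages and fibers there are at most $(\ell+1)\ell2^\ell$ exceptional events, of total probability below $2^{-\ell}$. ∎

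## 4. Computing prices with one register.

Fix a price process of size $N$, and put

$$\gamma=N^{-7},\qquad \Lambda_t=10N-3t.$$

In Sections 4 and 5, to *round* a number is to replace it by a multiple of $\gamma$ within distance $\gamma$, using a fixed deterministic rule.

A *token* $\sigma$ consists of an edge $vw$ and an integer $1\le\omega\le e^{16N}$. It lies *at* both $v$ and $w$. Its *height* $\eta(\sigma)$ is the rounded value of $\ln(\omega/A_{vw})$. Tokens have names of $\ell$ bits, where $16N\le\ell=O(N)$. We apply Lemma 1 with $\nu=\gamma/600$, and assume read-only access to the seeds of hash functions $h_0,\dots,h_{T-1}$.

At time $t$ a token is either *live* or *dead*. A live token has a *quote* $a_v^t(\sigma)$ for each of its two ends, which is its own estimate of $u_v^t$. Let $L_v^t$ be the set of tokens at $v$ that are live at time $t$. For an integer $j$, put

$$U_v^t(j)=\{\sigma\in L_v^t \mid \eta(\sigma)\le j+a_w^t(\sigma)+\Lambda_t\},$$

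where $w$ denotes the other end of $\sigma$. The *$i$-cell* of $\sigma$ at $v$, for time $t$, consists of all tokens at $v$, live or dead, that agree with $\sigma$ under $h_t^i$. Each cell is ordered lexicographically.

The states and quotes are defined by the following recursive algorithm. It reports the state of the token $\sigma$ held in a global register, and it leaves the register as it found it. The call $\mathcal S(0)$ takes the rounded values of $u^0$ as its quotes and applies the test of Step 4, with $0$ in place of $t+1$.

**Algorithm $\mathcal S(t+1)$:**

*Step 1. (Previous state.)* Call $\mathcal S(t)$. If $\sigma$ is dead, report this and return. Otherwise save both quotes. Perform Steps 2 and 3 for each end $v$ of $\sigma$, with $a=a_v^t(\sigma)$ and $j=\lfloor a\rfloor-2$.

*Step 2. (Census.)* For $i=\ell,\ell-1,\dots,0$, let $C$ be the $i$-cell of $\sigma$ at $v$ for time $t$. Perform Steps 2.1–2.3, calling $\mathcal S(t)$ at every token visited.

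*Step 2.1.* Move the register back through $C$ to its first token, and so find the rank $r$ of $\sigma$ in $L_v^t\cap C$.

*Step 2.2.* Sweep through $C$, counting the members of $L_v^t$, $U_v^t(j)$ and $U_v^t(j+1)$.

*Step 2.3.* Go back to the start of $C$ and advance to its $r$-th live token. If $|L_v^t\cap C|\ge s$, go to Step 3 with the current $i$ and $C$.

*Step 3. (New quote.)* For $j'=j$ and $j'=j+1$, put

$$\hat\zeta(j')=\ln\big(2^i\,|U_v^t(j')\cap C|\big)-j'-\Lambda_t,$$

and extend $\hat\zeta$ linearly to $[j,j+1]$. Let $a_v^{t+1}(\sigma)$ be the rounded value of $F_v^t(a,\hat\zeta(a-2))$.

*Step 4. (Survival.)* If $\eta(\sigma)\le a_v^{t+1}(\sigma)+a_w^{t+1}(\sigma)+\Lambda_{t+1}$, report that $\sigma$ is live, together with these quotes. Otherwise report that it is dead. ∎

The whole run stops with a *failure* if a counter exceeds $9s$, if Step 2 exhausts the values of $i$, or if a count used in Step 3 is zero.

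To estimate $u_v^T$, load the token with $\omega=1$ on the first edge at $v$ and call $\mathcal S(T)$. Denote the reported quote for $v$ by $\hat u_v$. A report that this token is dead also counts as a failure.

## 5. Analysis of Algorithm $\mathcal S$.

**Lemma 2.** For all choices of the seeds, $\mathcal S(T)$ halts and uses space $O(N\ln N)$. Every call that returns restores the register.

*Proof.* We use induction on $t$. Suppose that $\mathcal S(t)$ restores the register and that its report depends only on the token and the seeds. Between the recursive calls of Step 2, the register holds a member of $C$. This member determines $C$, once we know $t$, $i$ and the side of the graph that contains $v$. Thus neither $v$ nor the hash value has to be saved.

The preceding or following member of $C$ is found by exhaustive search, in $O(N\ln N)$ scratch space that is released before the next recursive call. Since $\sigma$ is live at time $t$, Step 2.3 returns to $\sigma$.

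Across a recursive call we retain only $t$, $i$, the side, the position in the program, and a constant number of counters and quotes. The counters are at most $9s=N^{O(1)}$. By (2.2), the quotes are multiples of $\gamma$ of magnitude $O(N)$. Each of the $T\le N$ levels therefore holds $O(\ln N)$ bits. ∎

Different tokens at the same vertex may have different quotes, and we must keep this disagreement from growing. Put

$$\xi_t=3N\gamma(t+1)\le6N^2\gamma.$$

Consider a reference sequence $u^0,\dots,u^t$ that starts at the initial vector and moves each coordinate by at most $1$ per step. Call the algorithm *accurate up to time $t$* if, for all $t'\le t$, no call $\mathcal S(t')$ fails at any token, and every quote computed for time $t'$ is within $\xi_{t'}$ of the corresponding coordinate of $u^{t'}$.

For fixed $v$ and $t$, define

$$R(x)=\{\sigma\text{ at }v \mid \eta(\sigma)\le x+u_w^t+\Lambda_t\},\qquad R^-=R(u_v^t-\tfrac14),\qquad R^+=R(u_v^t+\tfrac14).$$

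These sets depend only on the reference sequence. Let $\mathcal J$ be the set of integers in $[u_v^t-4,\,u_v^t-\frac12]$.

**Lemma 3.** Suppose that the algorithm is accurate up to time $t$. Then

$$\ln|R(x)|=x+\Lambda_t+z_v(u^t)\pm2\gamma\qquad\text{for }|x-u_v^t|\le5, \tag{5.1}$$

$$R^-\subseteq L_v^t\subseteq R^+,\qquad R(j-\xi_t)\subseteq U_v^t(j)\subseteq R(j+\xi_t)\quad\text{for }j\in\mathcal J. \tag{5.2}$$

If also $t<T$ and $h_t$ is fair to $R^-$ and $R^+$, then Step 2 of $\mathcal S(t+1)$ at $v$ ends without failure. Its final $i$ and $C$ satisfy

$$\ln\big(2^i|X\cap C|\big)=\ln|X|\pm\gamma \tag{5.3}$$

for every set $X$ with $R(u_v^t-4-\xi_t)\subseteq X\subseteq R^+$ to which $h_t$ is fair.

*Proof.* All coordinates of $u^t$ are at most $2N$ in magnitude. Hence $B=A_{vw}\exp(x+u_w^t+\Lambda_t)$ lies between $e^{2N-5}$ and $e^{15N+5}$. The edge $vw$ contributes between $\lfloor Be^{-\gamma}\rfloor$ and $Be^\gamma$ tokens to $R(x)$. Summing over $w$ gives (5.1).

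A live token has height at most $u_v^t+u_w^t+\Lambda_t+2\xi_t$, so it belongs to $R^+$. A token of $R^-$ has height at most $u_v^t+u_w^t+\Lambda_t-2\xi_t$. This last expression decreases with $t$, so such a token has passed Step 4 at every time up to $t$. This proves the first part of (5.2). The second part follows because $R(j-\xi_t)\subseteq R^-$ and $a_w^t(\sigma)=u_w^t\pm\xi_t$.

By (5.1), $|R^+|\le2|R^-|$. The inequality $|R^+|\le8s2^i$ holds for $i=\ell$. Whenever it holds, fairness gives

$$2^{-i}|R^-|-\nu s\le|L_v^t\cap C|\le2^{-i}|R^+|+\nu s\le9s.$$

If the count is below $s$, then $|R^-|\le2s2^i$, and so $|R^+|\le8s2^{i-1}$. Thus the inequality persists and no counter overflows. The loop cannot run out, because the count for $i=0$ would be $|L_v^t|\ge e^N\ge s$.

At the final $i$ we have $2^{-i}|R^+|\ge s/2$. By (5.1), $|X|\ge e^{-5}|R^+|$, so that $2^{-i}|X|\ge s/300$. The additive error $\nu s$ is therefore a relative error of at most $\gamma/2$, which gives (5.3). ∎

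**Theorem 1.** Let a price process of size $N$ be given.

(i) Suppose that $h_0,\dots,h_{T-1}$ are independent. Then, with probability at least $1-e^{-N}$, no run fails and there is an approximate orbit with $\|\hat u-u^T\|_\infty\le N^{-3}$.

(ii) Suppose that the process is nonexpansive and that one random $h$ is used at all times. Then the same conclusion holds for the exact orbit.

*Proof.* We show by induction that the algorithm is accurate up to each time $t$. This is clear for $t=0$. In each part we require fairness to at most ten sets for each pair $(v,t)$. These sets will be determined independently of $h_t$. By Lemma 1, the total probability of an exception is then at most $10Te^N2^{-\ell}\le e^{-N}$. Note that the integers $j$ and $j+1$ used by a token with an accurate quote belong to $\mathcal J$.

For (ii), take the exact orbit as the reference sequence. Require fairness to $R^-$, $R^+$, and to $R(j-\xi_t)$ and $R(j+\xi_t)$ for $j\in\mathcal J$. None of these sets depends on $h$. By (5.1)–(5.3), the counts in Step 3 are positive and

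$$\hat\zeta(a-2)=z_v(u^t)\pm(\xi_t+3\gamma).$$

By (2.3), the new quote is within $\xi_t+4\gamma\le\xi_{t+1}$ of $u_v^{t+1}$.

For (i), we construct the reference sequence along with the induction. For $j\in\mathcal J$ put

$$\zeta(j)=\ln|U_v^t(j)|-j-\Lambda_t,$$

interpolate linearly between consecutive integers, and define

$$u_v^{t+1}=F_v^t\big(u_v^t,\zeta(u_v^t-2)\big).$$

By (5.1) and (5.2), all values of $\zeta$ lie within $\xi_t+2\gamma$ of $z_v(u^t)$. This has two consequences. First, the error in (2.1) is at most $N(\xi_t+2\gamma)\le N^{-3}$. Second, the slopes of $\zeta$ are at most $2(\xi_t+2\gamma)$ in magnitude.

Require fairness to $R^-$, $R^+$ and the sets $U_v^t(j)$ with $j\in\mathcal J$. These are determined by $h_0,\dots,h_{t-1}$. By (5.3), the counts in Step 3 are positive and

$$|\hat\zeta(a-2)-\zeta(u_v^t-2)|\le\gamma+2(\xi_t+2\gamma)\xi_t\le\gamma+96N^4\gamma^2\le2\gamma.$$

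By (2.2), the new quote is within $\xi_t+2N\gamma+\gamma\le\xi_{t+1}$ of $u_v^{t+1}$.

In both parts, the tokens with $\omega=1$ lie in $R^-$ at time $T$, so they are live. Finally, $\xi_T\le N^{-3}$. ∎

**Corollary 1.** The end point of the orbit of a nonexpansive price process of size $N$ can be computed to within $N^{-3}$ in deterministic space $O(N\ln N)$, plus the space of the data subroutine.

*Proof.* For each $v$, run through all seeds of $h$ and report the median of $\hat u_v$, counting a failure as the value $0$. More than half of these values are within $N^{-3}$ of $u_v^T$. ∎

## 6. Transportation networks.

We use a continuous form of the proportional allocation rule of Agrawal, Mirrokni and Zadimoghaddam [1], whose argument we follow in part (a) below.

**Theorem 2.** Fix $\varepsilon>0$. Consider a transportation network without gains or arc capacities, whose input length and integer data are at most $n$.

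(a) Feasible solutions of (1.2) and of its dual, each within relative error $\varepsilon$ of the optimum, can be computed in deterministic space $O(\ln n\ln\ln n)$.

(b) An $\varepsilon$-approximate solution of (1.3) can be computed in deterministic space $O(\ln2d\,\ln n\,\ln\ln n)$.

*Proof.* Discard isolated sources, give every arc weight $1$, and fix a target $\lambda$. Start with $u_m=0$ at the sources and $u_k=\ln(b_k/\deg k)$ at the sinks. A *round* consists of two steps. In the first only the sources move, and in the second only the sinks, by the rules

$$F_m(a,z)=[\ln(\lambda c_m)-z]_{a-\varepsilon}^{a},\qquad F_k(a,z)=[\ln b_k-z]_{a-1}^{a+1}.$$

Each rule is the median of three functions that satisfy (2.3), so the process is nonexpansive. Its data subroutine needs space $O(\ln n)$.

Consider the exact orbit, and put $x_{km}=e^{u_k+u_m}$. In one round each $z_k$ falls by at most $\varepsilon$. Hence the sink rule is never clipped, each $u_k$ rises by at most $\varepsilon$, and all demands are met exactly between rounds.

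Between rounds, let $f_m=\sum_kx_{km}$ and $\rho_m=\ln(f_m/(\lambda c_m))$. A round lowers $u_m$ by $[\rho_m]_0^\varepsilon$, and the new value $\rho'_m$ satisfies

$$\rho_m-[\rho_m]_0^\varepsilon\ \le\ \rho_m'\ \le\ \rho_m-[\rho_m]_0^\varepsilon+\varepsilon.$$

So each of the conditions $\rho_m\ge0$ and $\rho_m\le\varepsilon$ remains true once it holds. After $R$ rounds, therefore,

$$u_m<0\ \Rightarrow\ f_m\ge\lambda c_m,\qquad\quad u_m>-\varepsilon R\ \Rightarrow\ f_m\le e^\varepsilon\lambda c_m. \tag{6.1}$$

(a) Take $\lambda=1$ and $R=\lceil\varepsilon^{-2}\ln n\rceil$. The dual problem minimizes $\sum b_kr_k+\sum c_mq_m$ over $q,r\ge0$, subject to $r_k+q_m\ge1$ on every arc. Put

$$q_m=-\frac{u_m}{\varepsilon R}\in[0,1],\qquad r_k=\frac1{b_k}\sum_mx_{km}(1-q_m).$$

By [11, Lemma 2], an average of at most $n$ numbers $\phi_m$, with weights proportional to $e^{\phi_m/\theta}$, is within $\theta\ln n$ of their maximum. Taking $\phi_m=1-q_m$ and $\theta=1/(\varepsilon R)$ gives $r_k+q_m\ge1-\varepsilon$ on every arc. By (6.1),

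$$\sum_kb_kr_k+\sum_mc_mq_m=\sum_m\big((1-q_m)f_m+q_mc_m\big)\le e^\varepsilon\sum_m\min\{f_m,c_m\}.$$

The last sum is the value of the feasible shipment $x_{km}\min\{1,c_m/f_m\}$. By weak duality, this shipment and $(q,r)/(1-\varepsilon)$ are both within relative error $O(\varepsilon)$ of the optimum.

Apply Corollary 1 with $N=O(\ln n)$. It gives the shipment on each arc to relative error $O(\varepsilon)$, and the numbers $q_m,r_k$ to additive error $O(\varepsilon)$. Take nonnegative lower estimates of all these quantities, and multiply the dual estimates by $1+O(\varepsilon)$. The results are feasible and nearly optimal.

(b) Let $\lambda^*\in[n^{-2},n^2]$ be the optimum, and suppose that $\lambda\ge e^{2\varepsilon}\lambda^*$. Put $\beta=\varepsilon^{-1}\ln2d$ and $p_m=e^{-u_m/\beta}\ge1$. By Hölder's inequality, with $m$ ranging over the neighbors of $k$,

$$\frac1{b_k}\sum_mx_{km}p_m=\frac{\sum p_m^{1-\beta}}{\sum p_m^{-\beta}}\le d^{1/\beta}\Big(\sum p_m^{-\beta}\Big)^{-1/\beta}\le e^\varepsilon\min_mp_m.$$

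An optimal flow shows that $\sum_kb_k\min_mp_m\le\lambda^*\sum c_mp_m$. Together with (6.1), this gives

$$\lambda\sum_mc_m(p_m-1)\le\sum_mp_mf_m\le e^{-\varepsilon}\lambda\sum_mc_mp_m.$$

Thus $(1-e^{-\varepsilon})\sum c_mp_m\le n^2$, and every $p_m$ is less than $n^3$. For $R=\lceil3\beta\varepsilon^{-1}\ln n\rceil$, the second implication in (6.1) now gives $f_m\le e^\varepsilon\lambda c_m$ at all sources.

Apply Corollary 1, with $N=O(\ln2d\,\ln n)$, to each integer power $\lambda$ of $e^\varepsilon$ in $[n^{-2},n^3]$. Normalize each computed flow so that it meets the demands exactly, and report the best one. ∎

## 7. A descent procedure for one block.

The update used for general packing programs need not be nonexpansive, so we must use Theorem 1(i). Its result depends on the seeds, and we shall remove this dependence by averaging. We therefore need a convex measure of progress. The truncated step below, and the pairing of a gradient estimate with a mirror descent estimate, come from Allen-Zhu and Orecchia [2].

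Let $V$ be the optimum of (1.1). Scale $A$ so that $\min_j\max_mA_{mj}=1$. Then $1\le V\le n$, and every feasible point satisfies $x\le\mathbf 1$. Delete the columns that contain an entry above $n^2$, and raise all entries below $n^{-2}$ to that value. This lowers $V$ by a relative amount of at most $2/n$, preserves the preceding bounds, and creates no new feasible points. We may thus assume that $n^{-2}\le A_{mj}\le n^2$.

Put $\beta=4\varepsilon^{-1}\ln n$, $W=\lceil2\beta/\varepsilon\rceil$ and $\alpha=1/W$. We use a clipped exponential price and the associated convex potential:

$$p(y)=\exp\Big\{\frac\beta2[y-1]_{-\varepsilon}^{\varepsilon}\Big\},\qquad G(x)=\sum_m\int_0^{(Ax)_m}p(y)\,dy-\mathbf 1^Tx+(1+\varepsilon)V.$$

The price equals $n^{-2}$ for $y\le1-\varepsilon$ and $n^2$ for $y\ge1+\varepsilon$. The function $\ln p(e^z)$ is $\beta$-Lipschitz. The partial derivatives of $G$ are $g_j(x)-1$, where

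$$g_j(x)=\sum_mA_{mj}\,p((Ax)_m).$$

Write $\lambda(x)=\max_m(Ax)_m$. We have $\mathbf 1^Tx\le\lambda(x)V$, and the sum of the integrals is at least $2V\max\{0,\lambda(x)-1-\varepsilon\}$. Hence $G(x)\ge V|\lambda(x)-1-\varepsilon|\ge0$, and

$$(1+\varepsilon)V-G(x)\ \le\ \mathbf 1^Tx\ \le\ \lambda(x)V\ \le\ (1+\varepsilon)V+G(x). \tag{7.1}$$

An *admissible step* from $x>0$ has the form

$$x_j'=x_je^{-\alpha\tau_j},\qquad \tau_j=\min\{g_j(x)-1,\,1\}\pm\varepsilon.$$

A *phase* consists of $W$ admissible steps. Call $x^+$ a *successor* of $x$ if $e^{-\varepsilon}\tilde x\le x^+\le\tilde x$ for some convex combination $\tilde x$ of end points of phases that start at $x$.

**Lemma 4.** Let $x^{(0)}=n^{-4}\mathbf 1$ and $J=\lceil\varepsilon^{-1}\ln n\rceil$. If each of $x^{(1)},\dots,x^{(J)}$ is a successor of the preceding point, then one of them satisfies $\lambda(x)/\mathbf 1^Tx\le(1+O(\varepsilon))/V$.

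*Proof.* Assume that $\varepsilon\le1/36$. Let $x^\circ$ be $1-\varepsilon$ times an optimal solution of (1.1). Then $G(x^\circ)\le3\varepsilon V$. Define the convex functions

$$D(x)=\sum_j(x_j-x_j^\circ\ln x_j),\qquad \Pi=D+2G.$$

Both are nonnegative, since $0\le x^\circ\le\mathbf 1$.

Consider an admissible step. Write $g=g(x)$, $g'=g(x')$, $X=\mathbf 1^Tx$ and $r=\sum_jx_j\max\{0,g_j-2\}$. Since $|\tau_j|\le1+\varepsilon$, we have $|x_j'-x_j|\le2\alpha x_j$ and $e^{-\varepsilon}g_j\le g_j'\le e^\varepsilon g_j$. By convexity,

$$G(x')-G(x)\le\sum_j(g_j'-1)(x_j'-x_j).$$

If $g_j\ge2$, then $x_j-x_j'\ge0.9\,\alpha x_j$ and $g_j'-1\ge0.9\,(g_j-2)$. If $g_j<2$, then $g_j'-1=\tau_j\pm4\varepsilon$, while $\tau_j(x_j'-x_j)\le0$. It follows that

$$G(x')-G(x)\le-\alpha r/2+8\alpha\varepsilon X. \tag{7.2}$$

Next, $\min\{g_j-1,1\}=g_j-1-\max\{0,g_j-2\}$. So the convexity of $G$ gives

$$\sum_j(x_j-x_j^\circ)\tau_j\ge G(x)-G(x^\circ)-r-\varepsilon(X+V).$$

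Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, and $\alpha\tau_j^2\le\varepsilon$, we obtain

$$D(x')-D(x)\le-\alpha G(x)+\alpha r+\alpha\varepsilon(2X+4V). \tag{7.3}$$

By (7.1), $X\le G(x)+2V$. Adding twice (7.2) to (7.3) therefore yields

$$\Pi(x')-\Pi(x)\le-\alpha G(x)/2+40\alpha\varepsilon V. \tag{7.4}$$

Let a phase lead from $x$ to $x''$. By (7.2), $G+2V$ grows by a factor of at most $1+8\alpha\varepsilon$ per step. Thus $G\ge G(x'')/2-16\varepsilon V$ throughout the phase. Summing (7.4) over the phase gives

$$\Pi(x'')+G(x'')/4\le\Pi(x)+48\varepsilon V.$$

The left side is convex in $x''$, so this inequality also holds for $\tilde x$. Passing from $\tilde x$ to $x^+$ raises $D$ by at most $\varepsilon V$, and raises $G$ by at most $\varepsilon\mathbf 1^T\tilde x\le\varepsilon(G(\tilde x)+2V)$. Consequently,

$$\Pi(x^+)+G(x^+)/8\le\Pi(x)+55\varepsilon V.$$

Finally, $\Pi(x^{(0)})\le9V\ln n$. Summing over the $J$ successors shows that one of them has $G\le512\varepsilon V$. The claim follows from (7.1). ∎

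**Lemma 5.** There is an $N=O(\ln n)$ with the following property. For every $x$ with all $|\ln x_j|\le4\ln n+4J$, there is a price process of size $N$ each of whose approximate orbits describes a phase that starts at $x$. Given access to $x$, its data subroutine needs space $O(\ln n)$.

*Proof.* The vertices are the rows and columns of $A$, and the weights are its entries. Start with $u_j^0=\ln x_j$ and $u_m^0=\ln p((Ax)_m)$. Let $T=2W$. Only the columns move at even $t$, and only the rows at odd $t$, by the rules

$$F_j(a,z)=a-\alpha\min\{e^z-1,\,1\},\qquad F_m(a,z)=[\ln p(e^z)]_{a-1}^{a+1}.$$

All the size conditions hold when $N$ is a sufficiently large multiple of $\ln n$.

Consider an approximate orbit. Let $\delta=N^{-3}$ and $x_j(t)=\exp u_j^{2t}$. We claim that

$$u_m^{2t}=\ln p\big((Ax(t))_m\big)\pm(\beta+1)\delta.$$

Suppose that this holds for $t$. At time $2t+1$ the target $\ln p(e^{z_m})$ then differs from $u_m$ by at most $\alpha\beta+(2\beta+2)\delta<1$, so the row rule is not clipped. In that step the row errs by at most $\delta$, and the target moves by at most $\beta\delta$. This proves the claim for $t+1$.

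It follows that $z_j(u^{2t})=\ln g_j(x(t))\pm(\beta+1)\delta$. The step from $x(t)$ to $x(t+1)$ is thus admissible, because the error in $\tau_j$ is at most $2(\beta+1)\delta+2\delta/\alpha\le\varepsilon$. ∎

## 8. The general scheme and its space complexity.

One phase needs $O(N\ln N)$ working bits, but $O(N^2\ln N)$ random bits. We let all phases share one random string by the shift-and-round method of Saks and Zhou [18].

**Theorem 3.** For fixed $\varepsilon>0$, a feasible solution of the packing program (1.1), within relative error $\varepsilon$ of the optimum, can be computed in deterministic space $O(\ln^2n\,\ln\ln n)$.

*Proof.* Let $x$ be as in Lemma 5, and let $H$ list the seeds of $h_0,\dots,h_{T-1}$. Run Algorithm $\mathcal S$ on the process of that lemma. For each column $j$, clip $\hat u_j$ to within $3$ of $\ln x_j$, and let $\hat x_j(H)$ be the exponential of the result. In case of failure, put $\hat x_j(H)=x_j$. Let $\bar x$ be the mean of $\hat x(H)$ over all $H$.

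By Theorem 1(i) and Lemma 5, all but a fraction $e^{-N}$ of the lists $H$ give the logarithm of the end point of some phase to within $N^{-3}$. The clipping does not affect these lists, since a phase changes $\ln x_j$ by at most $1+\varepsilon$. If $\tilde x$ is the mean of these end points, then

$$\ln\bar x_j=\ln\tilde x_j\pm\varepsilon/4.$$

Put $\kappa=\varepsilon/(8n)$. For a *shift* $\rho\in\{0,\dots,4n-1\}$, define $\ln x_j^+$ by rounding $\ln\bar x_j-\varepsilon/4$ down to the lattice $\kappa(\rho+4n\mathbb Z)$. The lattice has spacing $\varepsilon/2$, so $x^+$ is a successor of $x$.

Each of the at most $n$ numbers being rounded is within $\kappa$ of the lattice for at most three shifts. Choose the first shift for which none is this close. Then any estimates of the $\ln\bar x_j$ with error at most $\kappa$ produce exactly the same $x^+$. Starting from $x^{(0)}$, this construction defines shifts $\rho_1,\dots,\rho_J$ and points $x^{(1)},\dots,x^{(J)}$. They involve no random choices, and Lemma 4 applies to them.

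We now replace the mean over all $H$ by the mean over the lists

$$H_i=Y_0+Y_1i,\qquad i\in\{0,1\}^{\lceil5\log_2n\rceil}.$$

Here $Y_0$ is a random vector and $Y_1$ is a random Toeplitz matrix over $GF(2)$. The pair $Y=(Y_0,Y_1)$ has $O(N^2\ln N)$ bits. The $H_i$ are uniform and pairwise independent, and any bit of $H_i$ can be computed from $Y$ in space $O(\ln n)$.

The ratios $\hat x_j/x_j$ lie in $[e^{-3},e^3]$. By Chebyshev's inequality, for fixed $x$ and $j$, the logarithm of the sample mean differs from $\ln\bar x_j$ by more than $\kappa/2$ with probability $O(n^{-3})$. We need it to be accurate for at most $nJ$ pairs $(x,j)$, and these pairs do not depend on $Y$. Hence some $Y$ serves for all of them. With this $Y$, the shifts above, and arithmetic accurate to $\kappa/2$, the sampled computation reproduces $x^{(1)},\dots,x^{(J)}$ exactly.

The scheme enumerates all $Y$, all sequences of shifts, and all indices $1\le t\le J$. This takes $O(N^2\ln N+J\ln n)$ bits. For each choice it computes the coordinates of the $t$-th point on demand, by recursion on $t$. One level of this recursion holds an index $i$, a partial sum, and one run of Algorithm $\mathcal S$, whose data subroutine calls the preceding level.

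For every choice, each $\ln x_j$ changes by at most $4$ per level, so Lemmas 2 and 5 always apply. Each level therefore takes $O(N\ln N)$ bits, and the total space is

$$O(N^2\ln N+JN\ln N)=O(\ln^2n\,\ln\ln n).$$

Approximate each candidate by a rational vector $x$, with relative error at most $\varepsilon$ in each coordinate. Report the feasible point $x/\lambda(x)$ of largest value. ∎

Several blocks are handled by a standard outer loop of multiplicative weights, as in the covering algorithm of Plotkin, Shmoys and Tardos [16].

**Theorem 4.** For fixed $\varepsilon>0$, problem $(\mathcal P)$ with $K$ simplex blocks and explicit nonnegative linear coupling functions can be solved to relative accuracy $\varepsilon$ in deterministic space $O(\ln2K\,\ln^2n\,\ln\ln n)$.

*Proof.* For a target $\lambda$, start with weights $\pi_k=1$ and perform $R=\lceil\varepsilon^{-2}\ln2K\rceil$ rounds. In each round, use Theorem 3 to approximate

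$$\max\Big\{\sum_k\pi_k\mathbf 1^Tx^k\;\Big|\;\sum_kA^kx^k\le\lambda\mathbf 1,\ \ \mathbf 1^Tx^k\le1,\ \ x\ge0\Big\},$$

which takes the form (1.1) after scaling. Then multiply $\pi_k$ by $\exp(-\varepsilon\mathbf 1^Tx^k\pm\varepsilon^2)$, using the tolerance to keep the weights to $O(\ln n)$ bits.

If $\lambda\ge\lambda^*$, the optimum of each round is $\sum\pi_k$. Since $e^{-\varepsilon y}\le1-(1-e^{-\varepsilon})y$ on $[0,1]$, each round multiplies $\sum\pi_k$ by at most $\exp(-\varepsilon+3\varepsilon^2)$. Let $\bar x$ be the average of the $R$ solutions. Comparing one final weight with the final sum gives

$$\mathbf 1^T\bar x^k\ge1-4\varepsilon-\frac{\ln K}{\varepsilon R}\ge1-5\varepsilon,\qquad k=1,\dots,K.$$

Normalizing the blocks of $\bar x$ yields a feasible point of $(\mathcal P)$ with value at most $\lambda/(1-5\varepsilon)$.

The number $\mu=\max_k\min_j\max_mA_{mj}^k$ satisfies $\mu/M\le\lambda^*\le K\mu$. Try $O(\ln n)$ targets in a geometric progression of ratio $1+\varepsilon$ that covers this interval. Among the results with no zero block, report the best. For each target the computation is a chain of $R$ maps, each within the space bound of Theorem 3. ∎

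## 9. Remarks.

**9.1. Applications.** Each of the following computations takes deterministic space $O(\ln n\ln\ln n)$ for fixed $\varepsilon$.

*Vertex cover.* Given any graph, make a source and a sink with unit data for each vertex, and two crossing arcs for each edge. A vertex cover gives a dual solution of twice its size. So Theorem 2(a) produces a dual solution $(q,r)$ whose cost is at most $2(1+\varepsilon)$ times the size of a minimum cover. For every edge $vw$ we have $(q_v+r_v)+(q_w+r_w)\ge2$. Hence $\{v\mid q_v+r_v\ge1\}$ is a cover, and its size is at most that cost. The same argument works for polynomially bounded positive integer weights.

*Maximum subgraph density.* Make a sink for each edge and a source for each vertex, all with unit data, and join each edge to its two ends. By the supply-demand theorem, the optimum of (1.3) is the largest ratio of edges to vertices in a subgraph. Theorem 2(b) applies with $d=2$.

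*Bipartite matching.* Theorem 2(a) gives a nearly maximum fractional matching $x$, which we truncate to $O(\ln n)$ bits per edge. Let $Q\ge\varepsilon^{-3}$ be a fixed power of two. Replace each $x_{km}<1/Q$ by $1/Q$ with probability $Qx_{km}$, and by $0$ otherwise. Make these choices pairwise independent, using a seed of $O(\ln n)$ bits.

The new load $Y$ of a vertex has mean $\mu\le1$ and variance at most $\mu/Q$. Whenever $Y>1+\varepsilon$, we have $Y\le2\varepsilon^{-2}(Y-\mu)^2$. Deleting all such vertices therefore loses at most a fraction $4\varepsilon$ of the total weight in expectation. The remaining support has degree at most $2Q$. For some seed, it contains a matching of $1-O(\varepsilon)$ times the maximum size, by the integrality of the bipartite matching polytope.

By [8], a $(1-\varepsilon)$-approximate maximum matching of a bounded-degree graph can be found in logarithmic space. Apply that algorithm for every seed and report the largest matching.

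**9.2. Limitations.** All our results concern space. The only time bound we claim is exponential in the space bound, and we obtain no improvement in parallel depth. Theorem 3 gives a packing solution and an approximation to the common optimal value, but we have not shown how to produce a covering solution in the same space. We do not know whether the factor $\ln\ln n$ can be removed from (1.5), or whether general packing programs can be approximated in nearly logarithmic space.
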